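# A Short Proof of the Soundness and Completeness of ILASP2

Claude

*Autonomous unpublished manuscript*

**Abstract.** ILASP2 is the algorithm of Law, Russo and Broda for learning answer set programs with weak constraints. Their main theorem says that, on termination, it returns exactly the optimal inductive solutions of its task. We give a short proof for the original algorithm and meta encoding, using nothing beyond the definitions. The two halves of the encoding have the same reduct up to renaming, so one computation describes all its answer sets. A parity argument then gives the theorem. The proof covers every task with a positive example. For the other tasks we determine exactly when the published statement fails, and show that a small change to the encoding makes it true without exception.

**Keywords:** Inductive Logic Programming, Answer Set Programming, Weak Constraints, Meta Encodings

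## 1 Introduction

In Answer Set Programming (ASP), preferences between answer sets are written as weak constraints. Law et al. (2015a) showed how such programs can be learned from examples. They introduced the framework of *Learning from Ordered Answer Sets* ($ILP_{LOAS}$) and an algorithm for it, ILASP2. The algorithm repeatedly solves a meta program with two parts. The first, $T_{meta}$, guesses a hypothesis and some of its answer sets. The second, $VR_{meta}(T)$, checks the hypothesis against the counterexamples found so far.

Their main result (Theorem 5) is that ILASP2 is sound and complete. Its proof is in a separate report (Law et al. 2015b), which develops general lemmas and then treats orderings, $T_{meta}$ and $VR_{meta}(T)$ in turn. The paper reaches the result through a description of the optimal "remaining" and "remaining violating" hypotheses at each iteration (Theorem 4).

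In this paper we take a more direct route, based on two observations. Firstly, once the reduct is taken, guessing an answer set and checking a stored one are the same program with different atom names. The two parts therefore need no separate treatment. Secondly, the intermediate optima need not be described at all. It is enough that the loop never discards a solution, and optimality is used only once, at the exit.

Section 2 recalls the definitions, and Section 3 restates the learning task in terms of tables of answer sets. Section 4 proves the theorem and settles the exceptional case. Sections 5 and 6 discuss related work and conclude. The appendix gives the whole encoding and the proof of the one fact that we need about it.

## 2 Background

A program is a finite set of safe rules. A body has the form $b_1,\dots,b_m,\text{not } c_1,\dots,\text{not } c_k$. The head is an atom $h$ in a *normal rule*, is empty in a *hard constraint*, and is $l\{h_1,\dots,h_r\}u$ in a *choice rule*. A *weak constraint* is written $:\sim body.[wt@lev,\bar x]$, where $\bar x$ is a list of terms. We ground all programs over one common set of terms. By safety, enlarging that set has no effect on their meaning.

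An interpretation $I$ is a set of ground atoms, never containing the special atom $\bot$. The *reduct* $P^I$ is obtained from the ground non-weak rules of $P$ whose negative literals are true in $I$. Such a rule, with positive body $\bar b$, contributes:

- $h\leftarrow\bar b$ if it is a normal rule;
- $\bot\leftarrow\bar b$ if it is a hard constraint;
- if it is a choice rule, $h_i\leftarrow\bar b$ for each $h_i\in I$ when $l\le|I\cap\{h_1,\dots,h_r\}|\le u$, and $\bot\leftarrow\bar b$ otherwise.

Let $\Gamma_P(I)$ be the least model of $P^I$, with $\bot$ treated as an ordinary atom. The set of *answer sets* is
$$AS(P)=\{I \mid \Gamma_P(I)=I\}.$$
The meta program also has comparisons and aggregates in rule bodies. None of its aggregates is recursive, and we give them the usual reading: they are evaluated in $I$ along with the negative literals. (See Harrison and Lifschitz (2019) on the agreement of the standard semantics in the absence of such recursion.)

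Let $weak(P,I)$ be the set of tuples $(wt,lev,\bar x)$ of the ground weak constraints whose bodies are true in $I$, and let $P^{lev}_I$ be the total weight of its tuples at level $lev$. As this definition presupposes, $weak(P,A)$ is finite for answer sets $A$, with integer weights and levels. We write $A_1\succ_P A_2$ if the totals of $A_1$ and $A_2$ differ at some level, and $A_1$ has the smaller total at the highest such level.

A *partial interpretation* is a pair $e=\langle e^{inc},e^{exc}\rangle$ of sets of atoms. An interpretation *extends* $e$ if it contains $e^{inc}$ and is disjoint from $e^{exc}$. A pair of interpretations extends a pair of partial interpretations if it does so in each component.

**Definition 1** (Law et al. 2015a). An $ILP_{LOAS}$ task $T=\langle B,S_M,E^+,E^-,O^b,O^c\rangle$ consists of programs $B$ and $S_M$, finite sets $E^+$ and $E^-$ of partial interpretations, and sets $O^b,O^c\subseteq E^+\times E^+$ of brave and cautious orderings. A hypothesis $H\subseteq S_M$ is an *(inductive) solution* if, for $P=B\cup H$:

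1. each $e\in E^+$ is extended by some answer set of $P$;
2. no $e\in E^-$ is extended by an answer set of $P$;
3. each $o\in O^b$ is extended by some pair of answer sets with $A_1\succ_P A_2$;
4. every pair of answer sets extending some $o\in O^c$ has $A_1\succ_P A_2$.

Each rule $R$ has a non-negative integer length $|R|$. A solution is *optimal* if it minimises $|H|=\sum_{R\in H}|R|$ among the solutions.

## 3 Tables and Reasons

Conditions 1 and 3 ask for witnesses, while conditions 2 and 4 forbid counterexamples. We give both a name.

**Definition 2.** The *free slots* of $T$ are the following distinct identifiers:

- for each $e\in E^+$, a slot labelled $e$, which we also call $e$;
- for each $o=\langle e_1,e_2\rangle\in O^b$, two further slots $o_1,o_2$, labelled $e_1,e_2$;
- if $E^-\neq\emptyset$, an unlabelled slot $n$.

A *table* for $H$ puts an answer set $I_t$ of $B\cup H$ in each free slot $t$, so that $I_t$ extends the label of $t$ (if any), and $I_{o_1}\succ_{B\cup H}I_{o_2}$ for each $o\in O^b$.

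**Definition 3.** An interpretation *refutes* $H$ if it is an answer set of $B\cup H$. A pair $\langle A_1,A_2\rangle$ *refutes* $H$ if both components are answer sets of $B\cup H$ and $A_1\not\succ_{B\cup H}A_2$.

A *reason* is an interpretation that extends a negative example, or a pair that extends a cautious ordering. A table for $H$ *shows* the reason $I_n$ if $I_n$ extends a negative example. It *shows* the reason $\langle I_{e_1},I_{e_2}\rangle$ if $\langle e_1,e_2\rangle\in O^c$ and $I_{e_1}\not\succ_{B\cup H}I_{e_2}$.

Conditions 2 and 4 say precisely that no reason refutes $H$. A reason shown by a table for $H$ does refute $H$.

**Example 1.** Let $B=\{0\{p\}1.\ \ 0\{q\}1.\}$, and let $S_M$ consist of $R_1=(\leftarrow p,q)$ and $R_2=(:\sim q.[1@1])$, of lengths 2 and 1. Take positive examples $e_1=\langle\{p\},\emptyset\rangle$ and $e_2=\langle\{q\},\emptyset\rangle$, the negative example $\langle\{p,q\},\emptyset\rangle$, and the cautious ordering $\langle e_1,e_2\rangle$. All four hypotheses have tables. The reason $\{p,q\}$ refutes $\emptyset$ and $\{R_2\}$, and the reason $\langle\{p\},\{q\}\rangle$ refutes $\{R_1\}$. The only solution is $\{R_1,R_2\}$.

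**Lemma 1.** *Suppose that $H$ has a table. Then $H$ is a solution if and only if no table for $H$ shows a reason.*

*Proof.* If a table shows a reason, that reason refutes $H$, so $H$ is not a solution.

Conversely, suppose that $H$ is not a solution, and take any table for it. The table witnesses conditions 1 and 3, so some reason refutes $H$. If the reason is an interpretation, write it into slot $n$. If it is a pair extending $\langle e_1,e_2\rangle\in O^c$ with $e_1\ne e_2$, write it into slots $e_1$ and $e_2$. The brave orderings have their own slots, so the result is still a table, and it shows the reason. If $e_1=e_2$, the original table already shows a reason, since $I_{e_1}\not\succ I_{e_1}$. ∎

A solution $H$ nearly always has a table: conditions 1 and 3 fill the labelled slots, and any answer set fills $n$. This fails only when $E^-\ne\emptyset$ and $AS(B\cup H)=\emptyset$. We call $T$ *degenerate* if this happens for some optimal solution $H$. By condition 1, a task with a positive example is never degenerate.

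## 4 Algorithm

ILASP2 maintains a finite set $VR$ of finite interpretations and pairs of them. It solves the program $\Pi(VR)=T_{meta}\cup VR_{meta}(T)$, which is listed in Appendix A.1. An answer set $M$ of this program *decodes* to
$$H=\{R\mid in\_h(R)\in M\},\qquad I_t=\{a\mid in\_as(a,t)\in M\}\quad(t\text{ a free slot}).$$
The program has one priority level. The total weight of $M$ at that level is its *cost*, and $M$ is *optimal* if its cost is least. The following description of the answer sets is proved in Appendix A.2.

**Theorem 1.** *The answer sets of $\Pi(VR)$ decode to exactly the pairs consisting of a hypothesis $H$ that no member of $VR$ refutes and a table for $H$. For each answer set $M$:*

- *$v\_i\in M$ iff $I_n$ extends a negative example;*
- *$v\_p(e_1,e_2)\in M$ iff $\langle e_1,e_2\rangle\in O^c$ and $I_{e_1}\not\succ_{B\cup H}I_{e_2}$;*
- *the cost of $M$ is $2|H|$ if its table shows a reason, and $2|H|+1$ otherwise.*

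**Algorithm 1** (ILASP2 of Law et al. 2015a, in the present notation).

```
VR := ∅
M  := an optimal answer set of Π(VR), or nil if there is none
while M ≠ nil and the cost of M is even:
    if v_i ∈ M: add I_n to VR
    else:       add <I_e1, I_e2> to VR, for some v_p(e1,e2) ∈ M
    M := an optimal answer set of Π(VR), or nil if there is none
return the hypotheses decoded from the optimal answer sets of Π(VR)
```

**Example 2.** In Example 1, the least costs of $\emptyset$, $\{R_2\}$, $\{R_1\}$ and $\{R_1,R_2\}$ are 0, 2, 4 and 7. One run stores $\{p,q\}$, which raises the optimum from 0 to 4. It then stores $\langle\{p\},\{q\}\rangle$, which raises the optimum to 7, and stops.

We can now prove the main theorem.

**Theorem 2.** *Let $T$ be an $ILP_{LOAS}$ task that has a positive example or, more generally, is not degenerate. If $ILASP2(T)$ terminates, its output is exactly the set of optimal inductive solutions of $T$.*

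*Proof.* By Theorem 1, each pass stores a reason shown by the current table. So $VR$ contains only reasons, and these refute no solution. Consider the final $VR$, and call a hypothesis *represented* if it is decoded from some answer set of $\Pi(VR)$. Then:

(i) Every optimal solution is represented, since it has a table and no member of $VR$ refutes it.

(ii) The least cost of a represented $H$ is $2|H|+1$ if $H$ is a solution, and $2|H|$ if it is not. Indeed, by Theorem 1 all the tables for $H$ occur, so Lemma 1 applies.

If $\Pi(VR)$ has no answer set, then by (i) there is no optimal solution, and the output $\emptyset$ is correct. Otherwise the least cost is odd, so by (ii) only solutions attain it. The output therefore consists of the shortest represented solutions. By (i), these are exactly the optimal solutions. ∎

The reason stored in a pass refutes the current hypothesis, which therefore never appears again. So there are at most $2^{|S_M|}$ passes, and ILASP2 terminates whenever its solver calls do.

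Law et al. state Theorem 2 for all tasks. With the encoding as printed, however, the conclusion is false for *every* degenerate task, because an optimal solution without a table cannot be returned. Theorem 2 thus covers all the tasks for which the published statement is true.

**Example 3.** Let $B=\{p.\}$, $S_M=\{\leftarrow p\}$ and $E^-=\{\langle\{p\},\emptyset\rangle\}$, with no other examples. The only solution is $H=S_M$, and $B\cup H$ has no answer set to put in slot $n$. ILASP2 stores $\{p\}$ and then returns no hypothesis.

The exception disappears if slot $n$ may be left empty.

**Theorem 3.** *Replace the fact $as(n)$ in the encoding by $0\{as(n)\}1$, and add $as(n)$ to the bodies of the rules for $v\_i$. Then the conclusion of Theorem 2 holds for every $ILP_{LOAS}$ task.*

*Proof.* If $as(n)\in M$, the reduct contains the fact $as(n)$, and we obtain the same answer sets as before. If $as(n)\notin M$, no rule that needs $as(n)$ can fire, and we obtain the answer sets of the encoding of the task with $E^-$ removed and the same $VR$. So Theorem 1 holds with tables that may leave $n$ empty. Every solution has such a table, and the proofs of Lemma 1 and Theorem 2 apply word for word. ∎

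## 5 Related Work

The algorithm, the encoding, violating reasons and the use of parity in the cost are all due to Law et al. (2015a). Their appendix also explains informally what the identifiers and auxiliary predicates stand for, and our tables make that explanation precise. What we contribute is the short proof and the treatment of degenerate tasks. The latter concerns the printed encoding, and we make no claim about the ILASP implementation.

The closest work is the report of Law et al. (2015b); see also the thesis of Law (2018). The report has a section of lemmas and three sections on the parts of the encoding before its final proof. Here that role is played by the single computation in Appendix A.2, and Theorem 4 of the original paper is not needed. This comparison rests on the paper and on the report's own outline. Routine steps, such as reading off the meaning of $dom$, will have counterparts there.

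Optimising over a superset of the solutions until the optimum is a solution is a standard form of counterexample-guided search (compare Solar-Lezama et al. 2006). The argument is used for ILASP2i (Law et al. 2016), whose proof assumes the correctness of ILASP2, and for conflict-driven ILP (Law 2021). Both results concern other algorithms, which return a single optimal solution. Borelli and Dovier (2026) also give a different method, based on one disjunctive encoding.

The fixpoint definition of answer sets goes back to Gelfond and Lifschitz (1988). Evaluating a program layer by layer, as we do in the appendix, is the idea behind splitting (Lifschitz and Turner 1994). Reading non-recursive rules as equivalences is the idea behind completion (Clark 1978). We need only elementary cases of these, and verify them directly.

## 6 Conclusion and Future Work

We have derived the soundness and completeness of ILASP2 from one description of its meta program: an answer set is an unrefuted hypothesis together with a table. This description also identifies the tasks on which the printed encoding fails, and leads to a repair. It would be interesting to treat the encodings for noisy and context-dependent examples in the same way.

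## References

Borelli, R. and Dovier, A. 2026. Learning from answer sets via single-shot disjunctive ASP encoding. In *Proc. AAAI 2026*.

Clark, K. L. 1978. Negation as failure. In *Logic and Data Bases*. Plenum Press, 293–322.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proc. ICLP/SLP 1988*, 1070–1080.

Harrison, A. and Lifschitz, V. 2019. Relating two dialects of answer set programming. arXiv:1907.12139.

Law, M. 2018. *Inductive Learning of Answer Set Programs*. Ph.D. thesis, Imperial College London.

Law, M. 2021. Conflict-driven inductive logic programming. arXiv:2101.00058.

Law, M., Russo, A. and Broda, K. 2015a. Learning weak constraints in answer set programming. *Theory and Practice of Logic Programming* 15, 4–5. arXiv:1507.06566.

Law, M., Russo, A. and Broda, K. 2015b. Proof of the soundness and completeness of ILASP2. https://www.doc.ic.ac.uk/~ml1909/Proofs_for_ILASP2.pdf.

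Law, M., Russo, A. and Broda, K. 2016. Iterative learning of answer set programs from context dependent examples. *Theory and Practice of Logic Programming* 16, 5–6. arXiv:1608.01946.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *Proc. ICLP 1994*, 23–37.

Solar-Lezama, A., Tancau, L., Bodík, R., Seshia, S. and Saraswat, V. 2006. Combinatorial sketching for finite programs. In *Proc. ASPLOS 2006*, 404–415.

## Appendix A The Meta Encoding and Its Answer Sets

### A.1 The rules of $\Pi(VR)$

We list the rules of Law et al. (2015a, Appendix A), grouped by their role. Two misprints are corrected: we write `in_h` for their `in_hyp`, and we supply the guard `vs(X)`, needed for safety, in their translation of choice rules.

Each interpretation in $VR$ receives one new *stored slot*, and each pair receives two. We write $I_t$ for the interpretation in stored slot $t$. The *compared pairs* of slots are $(o_1,o_2)$ for $o\in O^b$, $(e_1,e_2)$ for $\langle e_1,e_2\rangle\in O^c$, and the two slots of each stored pair.

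For a rule $R$ of $B$ or $S_M$ with body $b_1,\dots,b_m,\text{not } c_1,\dots,\text{not } c_k$, let `body(p,q,g)` stand for

```
p(b1,X), ..., p(bm,X), not q(c1,X), ..., not q(ck,X), g(X)
```

followed by `in_h(R)` when $R$ is taken from $S_M$. Let `ext(e,t)` stand for the literals `in_as(a,t)` for $a\in e^{inc}$ and `not in_as(a,t)` for $a\in e^{exc}$.

**(1) Input.** There is an unrestricted choice `{in_h(R) : R ∈ S_M}`, together with the facts:

- `as(t)` for each free slot $t$;
- `vs(t)` and `in_vs(a,t)` for each stored slot $t$ and each $a\in I_t$;
- `lv(l)` for each priority level $l$ of $B\cup S_M$.

**(2) Free copies.** Each non-weak $R$ gives a rule with body `body(in_as,in_as,as)`. Its head is that of $R$, with each atom `h` replaced by `in_as(h,X)`.

**(3) Stored copies.** For each non-weak $R$, let `β` be `body(mmr,in_vs,vs)`. A normal rule with head `h` gives `mmr(h,X) :- β`, and a hard constraint gives `mmr(⊥,X) :- β`. A choice rule with head `l{h1,...,hr}u` gives the following, where `K` is `{in_vs(h1,X),...,in_vs(hr,X)}`:

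```
mmr(hi,X) :- β, l K u, in_vs(hi,X).         i = 1,...,r
mmr(⊥,X)  :- β, u+1 K.
mmr(⊥,X)  :- β, K l-1.
```

**(4) Definitions.** The rules for `w` are included for each weak constraint $R$, with tail $[wt@lev,\bar x]$. The four rules after them are included for each compared pair $(s,t)$. In a sum, each listed element contributes once for every true instance of its atom.

```
nas(X) :- in_vs(A,X), not mmr(A,X).
nas(X) :- not in_vs(A,X), mmr(A,X).
cov(t) :- ext(e,t).                         t a free slot labelled e
v_i    :- ext(e,n).                         e ∈ E-

w(wt,lev,args(x̄),X) :- body(in_as,in_as,as).
w(wt,lev,args(x̄),X) :- body(in_vs,in_vs,vs).

dom_lv(s,t,L)     :- lv(L), #sum{w(W,L,A,s)=W, w(W,L,A,t)=-W} < 0.
non_dom_lv(s,t,L) :- lv(L), #sum{w(W,L,A,t)=W, w(W,L,A,s)=-W} < 0.
non_bef(s,t,L)    :- lv(L), lv(L2), L < L2, non_dom_lv(s,t,L2).
dom(s,t)          :- dom_lv(s,t,L), not non_bef(s,t,L).

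v_p(e1,e2) :- not dom(e1,e2).               <e1,e2> ∈ Oc
v_p        :- v_p(T1,T2).
violating  :- v_i.
violating  :- v_p.
```

Each predicate here is defined from those of (1)–(3) and those earlier in the list.

**(5) Hard constraints.**

```
:- not cov(t).                              t a labelled free slot
:- not dom(o1,o2).                          o ∈ Ob
:- not nas(t).                              t the slot of an interpretation in VR
:- not nas(s), not nas(t), not dom(s,t).    s,t the slots of a pair in VR
```

**(6) Weak constraints.**

```
:~ in_h(R).[2*|R|@0, R]                     R ∈ S_M
:~ not violating.[1@0]
```

### A.2 Proof of Theorem 1

Write $\Pi=\Pi(VR)$. We solve the equation $\Gamma_\Pi(M)=M$.

Only group (1) derives atoms with the input predicates. We may therefore assume that the input atoms of $M$ are the facts of (1) and the atoms $in\_h(R)$ for $R$ in some $H\subseteq S_M$. Then $\Gamma_\Pi(M)$ has the same input atoms. In view of the heads and guards in (2) and (3), we may also assume that the $in\_as$ atoms of $M$ describe interpretations $I_t$ in the free slots, and that its $mmr$ atoms belong to stored slots. Put $P=B\cup H$.

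**Every slot computes $\Gamma_P(I_t)$.** In $\Pi^M$, delete the true input atoms from all bodies, and delete the rules that need a false one. This does not change the least model. What remains of

- group (2) at a free slot $t$ is $P^{I_t}$, with each atom $a\ne\bot$ renamed $in\_as(a,t)$;
- group (3) at a stored slot $t$ is $P^{I_t}$, with each atom $a$, including $\bot$, renamed $mmr(a,t)$.

Indeed, in both groups only rules of $P$ survive, and their negative bodies and choice heads are tested against $I_t$. In (2) a choice head is tested by the reduct itself. In (3) it is tested by the aggregates, which spell out the two cases in the definition of the reduct. No copy uses an atom of another copy in a body, and no other rule derives $in\_as$ or $mmr$ atoms. So the copy at $t$ derives exactly $\Gamma_P(I_t)$, renamed.

**The fixpoint equation.** It follows that $\Gamma_\Pi(M)=M$ if and only if:

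(a) $\Gamma_P(I_t)=I_t$, that is, $I_t\in AS(P)$, for each free slot $t$;

(b) $\{a\mid mmr(a,t)\in M\}=\Gamma_P(I_t)$ for each stored slot $t$;

(c) the remaining atoms of $M$ are exactly the heads of the ground rules of (4) whose bodies are true in $M$;

(d) no constraint of (5) has its body true in $M$.

Here (a) and (b) say that $M$ and $\Gamma_\Pi(M)$ agree on $in\_as$ and $mmr$, and that (2) does not derive $\bot$. For the rest, go down the lists (4) and (5). Once the two sets agree on the earlier predicates, a rule contributes its head to $\Gamma_\Pi(M)$ exactly when its body is true in $M$. So (c) says that they agree on the defined predicates, and (d) says that (5) does not derive $\bot$.

**Reading off the result.** Given $H$ and any answer sets $I_t$ in the free slots, (b) and (c) determine exactly one $M$. In this $M$:

- $nas(t)$ holds for a stored slot iff $\Gamma_P(I_t)\neq I_t$, that is, iff $I_t\notin AS(P)$.
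- $cov(t)$ holds iff $I_t$ extends the label of $t$, and $v\_i$ holds iff $I_n$ extends a negative example.
- The $w$ atoms at any slot $t$ list $weak(P,I_t)$. For a compared pair holding answer sets, the two sums are therefore $P^L_{I_s}-P^L_{I_t}$ and its negative. So $dom(s,t)$ holds iff $I_s$ has the smaller total at some level and the larger total at no higher level. By considering the highest level at which the totals differ, this is equivalent to $I_s\succ_P I_t$.

Thus the first two lines of (5) say that the free slots form a table for $H$, and the last two say that no member of $VR$ refutes $H$. This proves the description of the answer sets. The claims about $v\_i$ and $v\_p(e_1,e_2)$ also follow, so $violating\in M$ iff the table shows a reason. Finally, the tuples in (6) are distinct. Hence the cost is $2|H|$ if $violating\in M$, and $2|H|+1$ otherwise. ∎
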